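# Limits of threshold stability in a heterogeneous Cournot duopoly with an intermittently rational firm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Jiang studied a gradient adjustment firm facing rivals of three rationality levels, under unit-elastic demand and quadratic costs. Each of their games loses stability at a single adjustment speed, given by a polynomial equation, and this speed is lowest when the rival is rational. We examine how far these conclusions extend to a rival that, independently in each period, is rational with probability $p\in(0,1)$ and boundedly rational otherwise. Local stability in probability has a single threshold for every $p$ if and only if the ratio of the larger cost coefficient to the smaller is at most $9+4\sqrt2$. For larger ratios, it has one exactly when $p\le p_c$, where $p_c$ is the zero of an explicit series. For $p>p_c$, there is an interval of speeds in which stable speeds are dense and unstable speeds have positive measure. The ranking by rationality also fails: for each $\lambda>1$ and all sufficiently small $p$, neither of the stability regions at levels $p$ and $\lambda p$ contains the other. Finally, if the rival is rational once every $n$ periods, the largest number of stability intervals over all costs is asymptotic to $\sqrt{2n\log n}/\pi$.

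Key Words: rationality level; heterogeneous duopoly; quadratic cost; stability in probability; semi-algebraic set

## 1 Introduction

Since the work of Cournot [6], the dynamics of a duopoly have been tied to what each firm expects of the other. Puu [12] showed that naive expectations can produce chaos when demand is isoelastic. Bischi et al. [1] studied firms with less information, which use a local monopolistic approximation (LMA) of the demand function.

Later work compared firms that follow different rules. With linear costs, Tramontana [13] matched a gradient player with a naive best responder, and Cavalli et al. [5] matched it with an LMA player. Cavalli and Naimzada [4] compared best response rules of several rationality degrees. Ueda [14] found a model in which information about the rival's behavior stabilizes the equilibrium. Li and Su [11] treated a gradient player and a naive best responder with quadratic costs.

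The closest work is that of Li and Jiang [10]. Their gradient player faces a rational rival (Model GR), an LMA rival (Model GL), or a boundedly rational rival (Model GB). Using symbolic computation, they described each stability region by one polynomial inequality and proved that the regions increase in this order. A firm may, however, learn its competitor's plan only occasionally. The frequency $p$ with which it does so is a natural rationality level between GB ($p=0$) and GR ($p=1$). We ask whether the results of [10] extend to these levels.

Our answers concern the market of [10]. Let $\kappa$ be the ratio of the larger cost coefficient to the smaller, and let $0<p<1$.

1. For independent switching between rational and boundedly rational play, we find exactly the pairs $(\kappa,p)$ for which a single threshold separates stable from unstable speeds. For all other pairs, the stable speeds form infinitely many components (Theorem 2).
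2. For every independent mixture of the three rules that gives the rational rule probability $p$, the stability region is not semi-algebraic. No finite system of polynomial conditions describes it (Theorem 3).
3. For a rival that is rational every $n$-th period and boundedly rational otherwise, we find the largest possible number of stability intervals asymptotically (Theorem 4).
4. In the setting of item 1, more rationality lowers the threshold whenever $1<\kappa\le9+4\sqrt2$. For small $p$ and suitable large $\kappa$, more rationality can instead stabilize an unstable market (Proposition 1 and Theorem 5).

The underlying linear mechanism is known. A random product of a projection and a rotation has a Lyapunov exponent given by a series with dense logarithmic singularities, an example associated with Avila, Bochi and Fayad (cf. [2]). Duarte et al. [7] gave a general theory for singular and invertible $2\times2$ matrices, including finiteness of the exponent almost everywhere. Kozyakin [9] proved that stability of linear systems under arbitrary switching is not a semi-algebraic property. We borrow the series and the idea of averaging it over a parameter. The duopoly requires in addition the sign of the exponent, its dependence on $p$, and a passage to the nonlinear game.

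Section 2 introduces the models, Section 3 analyzes their stability, and Section 4 compares rationality levels. Section 5 gives an example and Section 6 concludes. Each result is stated after the argument that proves it.

## 2 Models

Firm $i$ produces $x_i>0$ at cost $c_ix_i^2$, where $c_i>0$, and the price is $1/(x_1+x_2)$. Firm 1 follows the gradient rule with speed $\delta>0$:
$$x_1(t+1)=x_1(t)+\delta G_1(x_1(t),x_2(t)),\qquad G_1=\frac{x_1x_2}{(x_1+x_2)^2}-2c_1x_1^2 .$$
The best response $R_2(x_1)$ of firm 2 is the unique positive solution $x_2$ of $x_1=2c_2x_2(x_1+x_2)^2$. Its LMA response is
$$S_2(x_1,x_2)=\frac{x_1+2x_2}{2\left(1+c_2(x_1+x_2)^2\right)}.$$
The rational, boundedly rational and LMA rules of [10] are
$$x_2(t+1)=\begin{cases}R_2(x_1(t+1))&\text{(rule R)},\\ R_2(x_1(t))&\text{(rule B)},\\ S_2(x_1(t),x_2(t))&\text{(rule L)}.\end{cases}$$
Models GR, GB and GL use one rule forever. We let the rule change. The changes are exogenous, unlike the choice of predictors in Brock and Hommes [3].

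**Model 1 (GM).** Independently in each period, firm 2 uses R, B or L with probabilities $p>0$, $p_B$ and $p_L$.

**Model 2 (GRB).** This is Model GM with $p_B=1-p$ and $p_L=0$. We call $p$ its *rationality level*.

**Model 3 (GP).** Firm 2 uses R in periods divisible by a fixed integer $n$, and B in all other periods.

The three rules define smooth maps that fix the Nash equilibrium
$$x^*=(sS,(1-s)S),\qquad s=\frac{\sqrt{c_2}}{\sqrt{c_1}+\sqrt{c_2}},\qquad S=\frac1{\sqrt{2\sqrt{c_1c_2}}}.$$

We call $x^*$ *stable* if, for every neighborhood $U$, the probability that the trajectory stays in $U$ and converges to $x^*$ tends to $1$ as $x(0)\to x^*$. Otherwise it is *unstable*. This is asymptotic stability in probability [8]. For deterministic rules it is ordinary local asymptotic stability. The *stability region* is the set of $(c_1,c_2,\delta)$ for which $x^*$ is stable.

## 3 Analysis of Local Stability

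At the equilibrium, $2c_1x_1^*=(1-s)/S$ and $2c_2x_2^*=s/S$. Differentiation there gives
$$\frac{\partial G_1}{\partial x_1}=-\frac{(1-s)(1+2s)}S,\qquad \frac{\partial G_1}{\partial x_2}=\frac{s(2s-1)}S,\qquad R_2'=\gamma:=\frac{(1-s)(1-2s)}{s(3-2s)},$$
$$\frac{\partial S_2}{\partial x_2}=b:=\frac{2(1-s)^2}{2-s}\in(0,1),\qquad \frac{\partial S_2}{\partial x_1}=(1-b)\gamma .$$
Put
$$k=\frac{\delta(1-s)(1+2s)}S,\qquad \alpha=\frac{\sqrt\kappa-1}{\sqrt\kappa+3},\qquad \rho=\frac{(2s-1)^2}{(1+2s)(3-2s)}=\frac{\alpha^2}{1+2\alpha}.$$
For fixed costs, $k$ is a positive multiple of $\delta$, so we also call it the speed. Every pair $k>0$, $\rho\in[0,1/3)$ occurs.

On deviations of the form $(y,\gamma e)$, the linearized game is
$$y_{t+1}=(1-k)y_t-k\rho e_t,\qquad e_{t+1}=\begin{cases}y_{t+1}&\text{(R)},\\ y_t&\text{(B)},\\ be_t+(1-b)y_t&\text{(L)}.\end{cases}\tag{1}$$
Three speeds will matter:
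$$k_R=\frac2{1+\rho},\qquad k_B=\frac2{1-\rho},\qquad k_C=1+2\alpha .$$
Model GR has multiplier $1-k(1+\rho)$, so its threshold is $k_R$. Model GB has characteristic polynomial $z^2+(k-1)z+k\rho$. Since $\rho<1/3$, its threshold is $k_B$. Its eigenvalues are non-real exactly when $1/k_C<k<k_C$.

### 3.1 Model GM

Rule R places the state on the curve $x_2=R_2(x_1)$, which we parametrize by $\xi=x_1-x_1^*$. After the first use of R, the sequence of rules splits into independent, identically distributed blocks. A block consists of a word $w\in\{\mathrm B,\mathrm L\}^{n-1}$ followed by R. Its length $n=n(w)$ has distribution $p(1-p)^{n-1}$.

The block induces a map $g_w$ of the curve. We have $g_w'(0)=y_n$, where (1) is started from $y_0=e_0=1$. By induction, $Q_w(k):=(-1)^ny_n$ is a polynomial of degree $n$ with leading coefficient $1+\rho$, and
$$|Q_w(k)|\le(1+2k)^n.\tag{2}$$
We may therefore define
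$$\Lambda(k)=\mathbb E\log|Q_w(k)|\in[-\infty,\infty).$$

The maps involved have bounded first and second derivatives near $x^*$. By the chain rule, there is $C\ge2$ with the following property. If $|\xi|\le C^{-n}$, all states in the block are defined and lie within $C^n|\xi|$ of $x^*$, and
$$|g_w(\xi)-g_w'(0)\xi|\le C^n\xi^2.\tag{3}$$
Write $w_j$ for the successive words, $n_j=n(w_j)$, and $\xi_{j+1}=g_{w_j}(\xi_j)$.

*Suppose that $\Lambda<0$.* By monotone convergence, $\mathbb E\log(|Q_w|+\varepsilon)<0$ for some $\varepsilon\in(0,1)$. The strong law of large numbers gives, almost surely,
$$D_j:=C^{n_j}\prod_{i<j}(|Q_{w_i}|+\varepsilon)\longrightarrow0 .$$
If $|\xi_0|\sup_jD_j\le\varepsilon$, induction with (3) yields $|\xi_j|\le|\xi_0|\prod_{i<j}(|Q_{w_i}|+\varepsilon)$. Block $j$ then stays within $D_j|\xi_0|$ of $x^*$. Both $\sup_jD_j$ and the time of the first R are almost surely finite, so $x^*$ is stable.

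*Suppose that $\Lambda>0$.* Here we must control blocks for which $Q_w$ is so small that the error in (3) dominates. Choose $\varepsilon\in(0,1)$ so that $X_w=\log((1-\varepsilon)|Q_w|)$ has positive mean. The variable
$$Z_w=n\log C+\log^+\frac1{\varepsilon|Q_w|}$$
is integrable. Put $H_j=-\log|\xi_j|$, and call step $j$ *good* if $Z_{w_j}\le H_j$. By (3), a good step gives $H_{j+1}\le H_j-X_{w_j}$.

Fix a large integer $\ell$ and start on the curve with $\ell\le H_0<\infty$. Call $j$ *active* if $H_0,\dots,H_j\ge\ell$ and all steps before $j$ are good. By the strong law, there is $i_0$ such that, with probability at least $1/2$,
$$X_{w_0}+\dots+X_{w_{i-1}}\ge1\quad\text{for all }i\ge i_0 .$$
For an integer $l\ge\ell$, let $V_l$ count the active $j$ with $H_j\in[l,l+1)$. After any such index, the conditional probability that none occurs $i_0$ or more steps later is at least $1/2$. Hence $\mathbb P(V_l>mi_0)\le2^{-m}$ and $\mathbb EV_l\le2i_0$.

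Since $w_j$ is independent of the past, the probability that some active step is not good is at most
$$2i_0\sum_{l\ge\ell}\mathbb P(Z_w>l).$$
This is below $1/2$ for large $\ell$, uniformly in $H_0$. If every active step is good, the strong law forces $H_j<\ell$ for some $j$. Thus arbitrarily small deviations grow beyond $e^{-\ell}$ with probability at least $1/2$, and $x^*$ is unstable.

*Two bounds.* If $k<k_R$, then $|1-k|+k\rho<1$. Induction in (1) gives $|y_t|,|e_t|\le1$, and so $|Q_w|\le|1-k|+k\rho<1$. If $k>k_B$, then $k-1-k\rho>1$. Induction gives $|e_t|\le|y_t|$ and $|y_{t+1}|\ge(k-1-k\rho)|y_t|$, and so $|Q_w|>1$. We have proved the following criterion.

**Theorem 1.** *In Model GM, the equilibrium is stable if $\Lambda(k)<0$ and unstable if $\Lambda(k)>0$. Moreover, $\Lambda(k)<0$ for $k<k_R$, and $\Lambda(k)>0$ for $k>k_B$.*

We next study $\Lambda$ as a function of $k$. By (2), it is locally a constant plus a sum of nonpositive upper semicontinuous functions. It is therefore upper semicontinuous.

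Let $\langle\cdot\rangle_h$ denote the average over $[k_0-h,k_0+h]$. For every $z\in\mathbb C$,
$$\langle\log|k-z|\rangle_h\ge\log h-1,\tag{4}$$
since the average is smallest at $z=k_0$. Factoring $Q_w$ and using (2) and (4), we obtain
$$\int_I\bigl|\log|Q_w(k)|\bigr|\,dk\le C_I\,n\tag{5}$$
for each compact interval $I\subset(0,\infty)$, uniformly in $\rho\in[0,1/3]$ and $b\in[0,1]$.

We also have $\langle\log|k-z|\rangle_h\ge\log|k_0-z|-2$. This follows from (4) if $|k_0-z|<2h$, and from $|k-z|\ge|k_0-z|/2$ otherwise. Consequently,
$$\langle\log|Q_w|\rangle_h\ge\log|Q_w(k_0)|-2n .$$
If $\Lambda(k_0)$ is finite, Fatou's lemma gives $\liminf_{h\to0}\langle\Lambda\rangle_h\ge\Lambda(k_0)$. Upper semicontinuity gives $\langle(\Lambda-\Lambda(k_0))^+\rangle_h\to0$. Together these prove the next lemma.

**Lemma 1.** *For $\rho\in[0,1/3]$ and $b\in[0,1]$, the function $\Lambda$ is upper semicontinuous and locally integrable. If $\Lambda(k_0)$ is finite, then $\langle|\Lambda-\Lambda(k_0)|\rangle_h\to0$ as $h\to0$. In particular, the set $\{\Lambda>0\}$ has Lebesgue density one at each of its points.*

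Now consider words made of a single repeated letter. For these, (1) iterates the matrix
$$A_\beta=\begin{pmatrix}1-k&-k\rho\\1-\beta&\beta\end{pmatrix},$$
with $\beta=0$ for B and $\beta=b$ for L. Suppose that on some interval of $k$ its eigenvalues are $-re^{\pm i\theta}$, with $0<\theta<\pi$. Then $Q_w=ar^n\sin(n\theta+\varphi)$, where $a>0$ and $\varphi\in(0,\pi)$ are continuous in $k$ and independent of $n$.

The function $\cos^2\theta=(k-1-\beta)^2/(4\det A_\beta)$ is constant on no subinterval, because $\det A_\beta$ is affine in $k$. On any subinterval, $n\theta+\varphi$ therefore varies by more than $\pi$ for large $n$, and $Q_w$ has a zero there.

**Lemma 2.** *Suppose that rule B or rule L has positive probability, and that its matrix $A_\beta$ has non-real eigenvalues throughout an interval. Then $\Lambda=-\infty$ on a dense subset of that interval.*

### 3.2 Model GRB

If $c_1=c_2$, then $k_R=k_B=2$, and Theorem 1 gives this threshold for every $p$. Assume now that $c_1\ne c_2$ and $0<p<1$. There is one block of each length, so we write $Q_n$ and
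$$\Lambda_p(k)=\sum_{n\ge1}p(1-p)^{n-1}\log|Q_n(k)|.$$
By (1),
$$Q_{n+1}=(k-1)Q_n-k\rho\,Q_{n-1},\qquad Q_0=1,\quad Q_{-1}=-1.\tag{6}$$
Let $r=\sqrt{k\rho}$ and $v=(k-1)/(2r)$. In terms of Chebyshev polynomials of the second kind,
$$Q_n=r^nU_n(v)+r^{n+1}U_{n-1}(v).\tag{7}$$
Both $r$ and $v$ increase strictly with $k$, and $(r,v)=(\alpha,1)$ at $k=k_C$. Since $U_n(1)=n+1$,
$$\Psi(p):=\Lambda_p(k_C)=\frac{\log\alpha}p+\sum_{n\ge1}p(1-p)^{n-1}\log(1+n+n\alpha).\tag{8}$$
We show that the sign of this one number determines the shape of the stable set.

*Speeds below $k_C$.* For $k\le1$, Theorem 1 gives $\Lambda_p(k)<0$. For $1<k<k_C$, we have $r<\alpha$ and $|U_n(v)|\le n+1$. Hence $|Q_n(k)|<Q_n(k_C)$, and
$$\Lambda_p(k)<\Psi(p)\qquad(1<k<k_C).\tag{9}$$

*Speeds from $k_C$ on.* The polynomials $U_n$ are positive and nondecreasing on $[1,\infty)$. By (7), $Q_n\ge r^n$, and $Q_n$ increases strictly with $k$ for $n\ge1$. Together with (2), this shows that $\Lambda_p$ is continuous and strictly increasing on $[k_C,\infty)$.

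*Dependence on $p$.* Fix $k\ge k_C$ and put $a_n=\log Q_n(k)$. From (6),
$$Q_n^2-Q_{n-1}Q_{n+1}=(k\rho)^n\,k(1+\rho)>0 .$$
Thus $(a_n)$ is strictly concave, with $a_0=0$. Either $a_n>0$ for all $n\ge1$, or there is $m\ge0$ such that $a_n\ge0$ for $n\le m$ and $a_n<0$ for $n>m$. In the second case, $\sum_{n\ge1}a_nq^{n-m}$ decreases strictly in $q\in(0,1)$, and it has the sign of $\Lambda_{1-q}(k)$. In both cases,
$$k\ge k_C,\quad p<p'<1,\quad \Lambda_p(k)\ge0\quad\Longrightarrow\quad\Lambda_{p'}(k)>0.\tag{10}$$

*The sign of $\Psi$.* At $k=k_C$ we have $a_1=\log(2\alpha+\alpha^2)$, and
$$a_1\le0\iff\alpha\le\sqrt2-1\iff\kappa\le9+4\sqrt2 .$$
In this case concavity gives $a_n<0$ for $n\ge2$, so $\Psi<0$ on $(0,1)$. We then set $p_c=1$.

If $\kappa>9+4\sqrt2$, then $\Psi(p)\to a_1>0$ as $p\to1$. By Jensen's inequality, $\Psi(p)\le p^{-1}\log\alpha+\log(1+2/p)$, which tends to $-\infty$ as $p\to0$. By continuity and (10), $\Psi$ has exactly one zero $p_c\in(0,1)$. It is negative before $p_c$ and positive after it.

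*The case $p\le p_c$.* By (9), $\Lambda_p<0$ on $(0,k_C)$. On $[k_C,\infty)$ it increases continuously from $\Psi(p)\le0$, and it is positive beyond $k_B$. It therefore has one zero $k_p\ge k_C$.

*The case $p>p_c$.* Now $\Lambda_p>0$ on $[k_C,\infty)$. By Lemma 1 at $k_C$, the set $K_p=\{k<k_C:\Lambda_p(k)>0\}$ has positive measure. By Lemmas 1 and 2, the set $\{\Lambda_p<0\}$ is open and dense in $(0,k_C)$. A stable speed thus lies between any two points of $K_p$.

Finally, (5) shows that $\sum_n2^{-n}\bigl|\log|Q_n(k)|\bigr|<\infty$ for almost every $k$. For these $k$, we have $\Lambda_p(k)\to\log|k(1+\rho)-1|$ as $p\to1$, and this limit is positive for $k>k_R$. Applying Theorem 1 gives our main result.

**Theorem 2.** *Consider Model GRB with $c_1\ne c_2$ and $0<p<1$. Let $p_c=1$ if $\kappa\le9+4\sqrt2$. Otherwise, let $p_c$ be the unique zero of (8) in $(0,1)$.*

*(a) If $p\le p_c$, there is $k_p\in[k_R,k_B]$ such that the equilibrium is stable for $k<k_p$ and unstable for $k>k_p$.*

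*(b) If $p>p_c$, the equilibrium is unstable for $k\ge k_C$ and stable on an open dense subset of $(0,k_C)$. It is also unstable on a nowhere dense set $K_p\subset[k_R,k_C)$ of positive Lebesgue measure. The stable speeds therefore form infinitely many components. As $p\to1$, the measure of $K_p$ tends to $k_C-k_R$.*

As $\kappa\to\infty$, formula (8) gives $p_c\to0$. Moreover, $k_C/k_R\to2$ and $k_C/k_B\to1$. For very unequal firms, the interval $(k_R,k_C)$ thus fills almost the whole gap between the thresholds of Models GR and GB.

### 3.3 Mixtures involving the LMA rule

Fix any probabilities $(p,p_B,p_L)$ with $0<p<1$. As $c_2/c_1\to\infty$, we have $(\rho,b)\to(1/3,0)$. At this limit, rules B and L coincide in (1), and $\alpha=1$, $k_C=3$. The limiting function $\Lambda^\infty$ satisfies
$$\Lambda^\infty(3)=\mathbb E\log(1+2n)>0 .$$
By Lemma 1, there is a compact interval $I\subset(2,3)$ with $\int_I\Lambda^\infty>0$.

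For each word, $\int_I\log|Q_w|$ is continuous in $(\rho,b)$. Indeed, the leading coefficient and the roots of $Q_w$ vary continuously, and $z\mapsto\int_I\log|k-z|\,dk$ is continuous. By (5) and dominated convergence, $\int_I\Lambda>0$ for all large $c_2/c_1$. Then $I$ contains a set of unstable speeds of positive measure.

For large $c_2/c_1$, both $A_0$ and $A_b$ have non-real eigenvalues throughout $I$, because the limiting matrix does. By Lemma 2, stable speeds are dense in $I$. They therefore form infinitely many components, whereas a semi-algebraic set meets each line in finitely many components.

**Theorem 3.** *In Model GM with any fixed probabilities satisfying $0<p<1$, the stable speeds form infinitely many components whenever $c_2/c_1$ is sufficiently large. Consequently, no finite Boolean combination of polynomial inequalities in $(c_1,c_2,\delta)$ describes the stability region.*

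### 3.4 Model GP

Repeated losses of stability also occur without randomness. The $n$-period map of Model GP has eigenvalues $0$ and $(-1)^nQ_n(k)$. The equilibrium is stable if $|Q_n|<1$ and unstable if $|Q_n|>1$. Let $W_n(c_1,c_2)$ be the number of components of the set of stable speeds. For equal costs, $Q_n=(k-1)^n$ and $W_n=1$, so assume $\rho>0$.

Parametrize $(1/k_C,k_C)$ by $v=\cos\theta$, with $0<\theta<\pi$. Then
$$k=1+2r\cos\theta,\qquad\rho=\frac{r^2}k,\qquad Q_n=r^n\,\frac{\sin((n+1)\theta)+r\sin n\theta}{\sin\theta}.\tag{11}$$
The condition $\rho<1/3$ means that
$$r<r_*(\theta):=\frac{\cos\theta+\sqrt{3+\cos^2\theta}}3 .$$
For fixed $\theta$, we have $r\to r_*(\theta)$ as $\rho\to1/3$. The function $r_*$ is decreasing, and $\log r_*(\theta)=-\theta^2/4+O(\theta^4)$.

At $\theta=j\pi/n$, for $0\le j\le n$, the sign of $Q_n$ is $(-1)^j$. At the two endpoints this follows from (7) and $r<1$. Hence $Q_n$ has exactly one root between consecutive points of this grid, and no other roots. It follows that $\log|Q_n|$ is strictly concave in $k$ on each gap between roots, and strictly monotone outside the extreme roots. Thus $W_n-1$ is at most the number of gaps on which $|Q_n|$ reaches $1$.

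*Upper bound.* Put $\tau=\sqrt{2\log n/n}$. For $\tau\le\theta\le\pi/2$,
$$|Q_n|\le\frac{2r_*(\tau)^n}{\sin\tau}=O\left((\log n)^{-1/2}\right).$$
For $\theta\ge\pi/2$, (7) gives $|Q_n|\le(2n+1)3^{-n/2}$. For large $n$, only gaps meeting $\{\theta<\tau\}$ can count. Hence $W_n\le n\tau/\pi+2$ for all costs.

*Lower bound.* Fix $\varepsilon\in(0,1)$. At the points $\theta=(j+\frac12)\pi/n\le(1-\varepsilon)\tau$, with $j\ge0$,
$$Q_n=(-1)^jr^n\,\frac{r+\cos\theta}{\sin\theta}.$$
With $r=r_*(\theta)$, the modulus is at least $(1+o(1))\,n^{-(1-\varepsilon)^2/2}/\tau$, which tends to infinity. For large $n$, we can therefore choose $\rho<1/3$ so that all these points are unstable. Between any two consecutive ones lies a root of $Q_n$, which is stable. This gives $W_n\ge(1-\varepsilon)n\tau/\pi-2$.

**Theorem 4.** *In Model GP, as $n\to\infty$,*
$$\max_{c_1,c_2>0}W_n(c_1,c_2)=(1+o(1))\,\frac{\sqrt{2n\log n}}\pi .$$

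## 4 Comparison of Stability Regions

We return to Model GRB. If $p<p'\le p_c$ and $p'<1$, then (10) gives $\Lambda_{p'}(k_p)>0$, so $k_{p'}<k_p$. The ranking of GR and GB in [10] therefore extends throughout the range of Theorem 2(a).

**Proposition 1.** *Let $c_1\ne c_2$. The threshold $k_p$ decreases strictly in $p$ on $\{0<p<1:p\le p_c\}$. If $\kappa\le9+4\sqrt2$, this covers all intermediate rationality levels.*

We now construct markets in which the ranking is reversed. The idea is to make one block length $m$ contract very strongly, while typical blocks expand. When $pm$ is small, raising $p$ makes that block length more frequent.

Fix $\lambda>1$ and let $p\to0$. Set
$$m=\lfloor p^{-4/5}\rfloor,\qquad\eta=m^{-5/2},\qquad\theta=\frac{2\pi-\eta}{2m+1},\qquad r_0=\frac{\sin((\theta-\eta)/2)}{\sin((\theta+\eta)/2)},$$
$$M=\frac{\log m}{p\sqrt\lambda},\qquad h=e^{-M},\qquad J=[r_0-h,r_0+h].$$
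Then $p\sim m^{-5/4}$, $\theta\sim\pi/m$ and $1-r_0\sim(2/\pi)m^{-3/2}$. The number $h$ is eventually smaller than any fixed power of $1/m$.

For $r\in J$, define $k$ and $\rho$ by (11). For small $p$ we have $1-r\ge\theta^2$, so
$$k-3r^2=(1-r)(1+3r)-2r(1-\cos\theta)>0 .$$
Thus $0<\rho<1/3$, and each $r\in J$ comes from an actual market.

Put $F_n(r)=\sin((n+1)\theta)+r\sin n\theta$. Since $m\theta=\pi-(\theta+\eta)/2$, we have $F_m(r_0)=0$. The sequence $F_n(r_0)$ is a sinusoid of frequency $\theta$ with $F_0=\sin\theta$. Therefore
$$F_n(r_0)=\frac{\sin\theta}{\sin m\theta}\,\sin((m-n)\theta),\qquad\frac{\sin\theta}{\sin m\theta}\to2,\qquad|F_n(r)-F_n(r_0)|\le h.\tag{12}$$

*Stability at level $\lambda p$.* For every $r\in J$, we have $|Q_n|\le2/\sin\theta\le m$ for all $n$, and $|Q_m|\le mh$. Since $pm\to0$,
$$\Lambda_{\lambda p}\le\log m-\lambda p(1-\lambda p)^{m-1}M=\left(1-\sqrt\lambda+o(1)\right)\log m<0 .$$

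*Instability at level $p$.* Let $f_n$ be the average of $\log|F_n(r)|$ over $J$. Since $(\log r)/p\to0$ on $J$, (11) shows that the average of $\Lambda_p$ over $J$ is
$$\log m+O(1)+\sum_{n\ge1}p(1-p)^{n-1}f_n.\tag{13}$$

We first bound $f_n$ for all $n$. If $|\sin n\theta|\ge\theta/4$, we apply (4) to the affine function $F_n$. Otherwise, $|F_n|\ge\sin\theta-2|\sin n\theta|\ge\theta/4$. In both cases,
$$f_n\ge\log(\theta/4)-M-1=-(1+o(1))M .$$
The indices $n=m$ and $n>m^{3/2}$ have total probability $(1+o(1))p$. Their contribution to (13) is at least $-(\lambda^{-1/2}+o(1))\log m$.

For each remaining index, $j=n-m$ satisfies $0<|j|\le m^{3/2}$, and
$$j\theta=\frac{2\pi j}{2m+1}-\frac{j\eta}{2m+1}.$$
The first term is a multiple of $\pi/(2m+1)$. The second has modulus between $m^{-4}$ and $m^{-2}$. Hence $j\theta$ is at distance at least $m^{-4}$ from $\pi\mathbb Z$, and (12) gives $|F_n|\ge m^{-5}$ on $J$.

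In a run of $2m+1$ consecutive indices, the first term takes each multiple of $\pi/(2m+1)$ once modulo $\pi$. By (12), all but $O(m/\log m)$ of the remaining indices in the run satisfy $|F_n|\ge1/\log m$ on $J$. The weights $p(1-p)^{n-1}$ vary by a factor $1+o(1)$ within a run, so the exceptions have total probability $O(1/\log m)$. The remaining indices therefore contribute at least $-\log\log m-O(1)$.

The average (13) is thus at least $(1-\lambda^{-1/2}-o(1))\log m>0$. Some $r\in J$ has $\Lambda_p>0>\Lambda_{\lambda p}$. Theorem 1 now gives the first assertion below, and Proposition 1 supplies markets with the opposite behavior.

**Theorem 5.** *For every $\lambda>1$ there is $p_0\in(0,1/\lambda)$ with the following property. For each $p\in(0,p_0)$, some $(c_1,c_2,\delta)$ makes Model GRB unstable at level $p$ and stable at level $\lambda p$. Neither of the stability regions at these two levels contains the other.*

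In these markets, $\rho\to1/3$ and $k\to3$, so $k_R<k<k_C<k_B$ for small $p$. As the rationality level passes through $0$, $p$, $\lambda p$ and $1$, the same equilibrium is successively stable, unstable, stable and unstable.

## 5 Numerical Example

Take $c_1=1/10$ and $c_2=5/2$. Then $\kappa=25$, $\alpha=1/2$, $\rho=1/8$ and $k=4\delta/9$. Models GR and GB lose stability at $\delta=4$ and $\delta=36/7$, respectively. The speed $k_C=2$ corresponds to $\delta=9/2$. Consider Model GRB with $p=9/10$.

At $\delta=135/32$ we have $k=15/8$. By (6), the integers $I_n=8^{n+1}Q_n$ satisfy $I_{n+1}=7I_n-15I_{n-1}$.

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $I_n$ | 8 | 71 | 377 | 1574 | 5363 | 13931 | 17072 | −89461 |

Every $I_n$ is congruent to $2$ modulo $3$, so $|Q_n|\ge8^{-n-1}$. Hence
$$\frac{\Lambda_p}p\ge\log\frac{71}{64}+\frac1{10}\log\frac{377}{512}+\frac1{100}\log\frac{1574}{4096}-\log8\sum_{n\ge4}\frac{n+1}{10^{n-1}}>0.05 .$$
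The equilibrium is unstable at $\delta=135/32$. By (9), $\Psi(p)>0$, so Theorem 2(b) applies and it is also unstable at $\delta=9/2$. However, $Q_7(15/8)<0<Q_7(2)$, so it is stable at a root of $Q_7$ between these two speeds.

This recovery is caused by blocks of probability $9\cdot10^{-7}$. A simulation on a grid of speeds should not be expected to detect it.

## 6 Concluding Remarks

For a rival that switches independently between rational and boundedly rational play, the single threshold found in [10] extends to exactly those intermediate levels with $p\le p_c$. In this range, and for unequal costs, more rationality lowers the threshold. Over the whole parameter space, a polynomial description exists at no intermediate level, and the stability regions are not ordered by rationality.

Two questions remain open. Our criterion does not decide stability where $\Lambda=0$, which none of the results requires. Also, the cost ratios in Theorem 5 tend to infinity as $p\to0$. We have not determined the least ratio at which the ranking fails, although Proposition 1 shows that the thresholds are ordered up to $9+4\sqrt2$.
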